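\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\dd}{\mathrm d}
\newcommand{\bH}{\bm H}
\newcommand{\bSigma}{\bm\Sigma}
\newcommand{\btheta}{\bm\theta}
\newcommand{\vtheta}{\bm\vartheta}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{The Functional Scaling Law for SignSGD:\\ A Short Proof via the Hyperbolic Cosine}
\author{Claude}
\date{Autonomous unpublished manuscript}

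\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the functional scaling law (FSL) for SignSGD due to Wang et al.\ (2026), for all the schedules, batch sizes and training times that they cover. The key fact is that the smoothed sign, normalized to have unit slope at zero, is at least $1-e^{-x}$ for $x\ge0$. Consequently the potential $2\cosh x-2$ satisfies a drift inequality on the whole line, with absolute constants and at every noise level. This replaces the piecewise Lyapunov function and the three-region analysis of the original proof. Burn-in then takes one inequality, common to all modes and task regimes. The same potential also proves the FSL for the discrete-time iteration with Gaussian gradient noise.
\end{abstract}

\section{Introduction}

SignSGD \citep{bernstein} is the simplest optimizer that normalizes its updates coordinate by coordinate. For power-law kernel regression with diagonal features, \citet{wang} proved that a diffusion model of SignSGD obeys the functional scaling law (FSL)
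\[
\EE[\cE(\vtheta_t)]\eqsim(1+t)^{-2s}+\int_0^t(1+t-\tau)^{-(2-2/q)}\,n_B(\tau)\,\dd\tau .
\]
Here $t$ is intrinsic time, $n_B$ encodes the learning rate (LR) schedule and the batch size $B$, and $s,q$ are the exponents of the task. Their comparisons of SignSGD with SGD rest on this law.

The difficulty is the upper bound. The drift of SignSGD is bounded, so the squared error does not contract at a uniform rate. \citet{wang} therefore build a Lyapunov function by joining a parabola to an exponential with a quintic interpolation. They estimate its generator in three regions. To handle its initial value, they split the spectrum at an index depending on $B$ and distinguish two task regimes.

We show that this construction and these case distinctions are unnecessary. The potential
\[
V(x)=e^x+e^{-x}-2
\]
gives the following two results.
\begin{itemize}[leftmargin=2em]
\item \textbf{A short proof of the FSL} (Theorem~\ref{thm:fsl}). The complete argument is Appendix~\ref{app:proof}. It uses elementary calculus and basic It\^o calculus, and invokes no result of \citet{wang}.
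\item \textbf{The FSL in discrete time} (Theorem~\ref{thm:discrete}). With the addition formula for $\cosh$ in place of It\^o's formula, the argument applies to the iteration that the diffusion approximates. Theorem~\ref{thm:fsl} does not depend on this extension.
\end{itemize}

\paragraph{Related work.}
FSLs were introduced for SGD by \citet{li}. Diffusion models of SignSGD appear in \citet{compagnoni} and \citet{xiao}, and \citet{kim} study its scaling laws in linear regression. The only earlier proof of Theorem~\ref{thm:fsl} that we know is that of \citet[Appendix~D]{wang}, and we keep its outline. The reduction to single modes and the lower bound are theirs. So are the ideas of using a potential that lies between $x^2$ and a multiple of $x^2e^{|x|}$, and of spending half the decay on burn-in. Lemma~\ref{lem:sum} is a form of the standard cutoff argument given in their Section~6.3.

Exponential potentials are classical in drift analysis \citep{hajek}, and the hyperbolic cosine is a standard tool in online balancing \citep{spencer,bansal}. Closer to our setting, \citet{costa}, following \citet{gadat}, analyze recursive quantile estimation with the potentials $F^pe^F$, where $F$ is the objective. They use decreasing step sizes to absorb the second-order term. Our contribution is to observe that for SignSGD the hyperbolic cosine leaves nothing to absorb, and that burn-in can be handled for all modes at once.

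\section{Preliminaries}

{\bf Notation.} We write $f\lesssim g$ if $f\le Cg$, and $f\eqsim g$ if $f\lesssim g\lesssim f$. The constant $C$ may depend on $s$, $q$, the constants in the assumptions, and the LR cap $C_0$ below. It never depends on the batch size, the schedule, the time or the mode. The standard normal distribution function is $\Phi$.

\subsection{Problem setup}

The setting is that of \citet{wang}. Features $\bm\phi\sim\cN(\bm0,\bH)$ have coordinates $j=1,2,\dots$, and labels are $y=\langle\bm\phi,\btheta^*\rangle+\epsilon$ with independent noise $\epsilon\sim\cN(0,\sigma^2)$. For the squared loss, the excess risk is $\cE(\btheta)=\frac12(\btheta-\btheta^*)^\top\bH(\btheta-\btheta^*)$. The gradient on a batch of size $B\ge1$ is modeled as
\[
\bm g(\btheta)=\bH(\btheta-\btheta^*)+\bm\xi,\qquad \bm\xi\sim\cN(\bm0,\bSigma/B).
\]

\begin{assumption}[Label noise]\label{a1} $\sigma\eqsim1$.\end{assumption}
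\begin{assumption}[Diagonal covariance]\label{a2} $\bH=\diag(\lambda_1,\lambda_2,\dots)$.\end{assumption}
\begin{assumption}[Power laws]\label{a3} $\lambda_j\eqsim j^{-q}$ and $\lambda_j|\theta_j^*|^2\eqsim j^{-1-sq}$, where $q>1$ and $s>0$.\end{assumption}
\begin{assumption}[Aligned noise]\label{a4} $\bSigma\eqsim\bH$ as quadratic forms.\end{assumption}

Assumption~\ref{a1} motivates Assumption~\ref{a4} and has no other role. With independent noise at each step and a deterministic schedule $\eta_k\ge0$, SignSGD is the iteration
\begin{equation}\label{eq:iteration}
\btheta_{k+1}=\btheta_k-\eta_k\sgn(\bm g(\btheta_k)),\qquad\btheta_0=\bm0 .
\end{equation}

\subsection{The SDE model}

For a schedule $\eta(z)\ge0$ in continuous steps $z$, the \textbf{intrinsic time} is $t=\sqrt B\int_0^z\eta(u)\,\dd u$, and the \textbf{noise intensity} at that time is $n_B(t)=\eta(z)/\sqrt B$. Let $\bm b(\btheta)$ and $\bm Q_B(\btheta)$ be the mean and covariance of $\sgn(\bm g(\btheta))$. The model of \citet{wang} is the stochastic differential equation (SDE)
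\begin{equation}\label{eq:sde}
\dd\vtheta_t=-B^{-1/2}\,\bm b(\vtheta_t)\,\dd t+\sqrt{n_B(t)}\,\bm Q_B^{1/2}(\vtheta_t)\,\dd\bm W_t,\qquad\vtheta_0=\bm0 .
\end{equation}

\paragraph{Coordinate-wise dynamics.}
With $c=\sqrt{2/\pi}$, define the rate of mode $j$ and the \textbf{smoothed sign} by
\begin{equation}\label{eq:m}
\rho_j=\frac{c\lambda_j}{\sqrt{\Sigma_{jj}}}\eqsim j^{-q/2},\qquad
m(x)=2\Phi(x/c)-1=\int_0^xe^{-\pi u^2/4}\,\dd u .
\end{equation}
The coordinate $g_j(\btheta)$ is normal with mean $\lambda_j(\theta_j-\theta_j^*)$ and variance $\Sigma_{jj}/B$. Its sign therefore has mean $m(x)$ and variance $1-m(x)^2$, where $x=\sqrt B\rho_j(\theta_j-\theta_j^*)$. Write $\delta_j(t)=(\vtheta_t)_j-\theta_j^*$. By~\eqref{eq:sde}, for each fixed $j$ the process $X_t=\sqrt B\rho_j\delta_j(t)$ satisfies
\begin{equation}\label{eq:mode}
\dd X_t=-\rho_jm(X_t)\,\dd t+\dd M_t,\qquad
\dd\langle M\rangle_t=v(t)\bigl(1-m(X_t)^2\bigr)\dd t,\qquad
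v(t)=B\rho_j^2n_B(t),
\end{equation}
where $M$ is a continuous local martingale with $M_0=0$. This is all we use about~\eqref{eq:sde}. In particular, different modes may be correlated.

\section{Functional scaling law for SignSGD}

Define the signal profile, the forgetting kernel and the burn-in exponent by
\[
S(t)=(1+t)^{-2s},\qquad K(t)=(1+t)^{-(2-2/q)},\qquad\beta=\min\{1,\,s+1/q\}.
\]

\begin{tcolorbox}[colback=blue!3,colframe=blue!45!black,boxrule=0.8pt]
\begin{theorem}[FSL for SignSGD; \citealp{wang}]\label{thm:fsl}
Under Assumptions~\ref{a1}--\ref{a4}, there is a constant $T>0$ such that the following holds. If $\vtheta_t$ solves~\eqref{eq:sde} with $\sqrt B\sup_z\eta(z)\le C_0$, then
\begin{equation}\label{eq:fsl}
\EE[\cE(\vtheta_t)]\eqsim S(t)+\int_0^tK(t-\tau)\,n_B(\tau)\,\dd\tau
\end{equation}
for all
\[
t\ge TB^{1/(2\beta)}=TB^{\max\{1/2,\;1/(2s+2/q)\}}.
\]
Neither $T$ nor the implied constants depend on $B$, $t$ or the schedule.
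\end{theorem}
\end{tcolorbox}

Appendix~\ref{app:proof} contains the proof, and Section~\ref{sec:why} explains the idea. The shifts by $1$ in $S$ and $K$ and the constant $T$ make explicit the conventions of \citet[Appendices~D.5--D.6]{wang}. Remark~\ref{rem:T} shows that $T$ can be any positive number when $\beta<1$, and that it cannot be arbitrarily small when $\beta=1$.

\paragraph{Discrete time.}
\citet{wang} also display a discrete form of the law and test it numerically, but their proof concerns the SDE. In Appendix~\ref{app:discrete} we prove the discrete form in the Gaussian noise model.

\begin{theorem}[Discrete-time FSL]\label{thm:discrete}
Under Assumptions~\ref{a1}--\ref{a4}, run~\eqref{eq:iteration} with $\sqrt B\sup_k\eta_k\le C_0$, and put $t_k=\sqrt B\sum_{i<k}\eta_i$. Whenever $t_k\ge TB^{1/(2\beta)}$,
\[
\EE[\cE(\btheta_k)]\eqsim S(t_k)+\sum_{i=0}^{k-1}K(t_k-t_i)\,\eta_i^2 .
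\]
\end{theorem}

\section{Why does the hyperbolic cosine suffice?}\label{sec:why}

\paragraph{Drift and noise saturate together.}
Along~\eqref{eq:mode}, a potential $V$ has drift
\[
-\rho_j\,mV'+\tfrac12v\,(1-m^2)V''.
\]
We would like $mV'\ge V$, with $(1-m^2)V''$ bounded. Since $|m|\le1$, the first requirement forces exponential growth, which seems to conflict with the second. However, a sign whose mean is close to $\pm1$ has small variance. The bound $1-|m(x)|\le e^{-|x|}$ shows that this variance decays fast enough to cancel the growth of $\cosh x$. The same bound gives $mV'\ge V$ at every point, including near zero.

\paragraph{Burn-in is a delay.}
The resulting estimate (Proposition~\ref{prop:mode}) has the form one would get from linear dynamics, except that the signal term is delayed by $\sqrt B|\theta_j^*|$. This is the time needed to travel from $0$ to $\theta_j^*$ at the saturated speed $B^{-1/2}$. The estimate holds for every mode at every time, so the modes need not be sorted by their initial size.

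\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}p{0.17\textwidth}p{0.44\textwidth}p{0.31\textwidth}@{}}
\toprule
\textbf{Step}&\textbf{\citet{wang}}&\textbf{This paper}\\
\midrule
Smoothed sign&Global, local and tail estimates (App.~C.4)&$1-e^{-x}\le m(x)\le x$ for $x\ge0$\\
Normalization&A time change for each mode (App.~D.2)&One clock for all modes\\
Potential&Three pieces matched in $C^2$, with a radius chosen from the LR cap (App.~D.4)&$2\cosh x-2$\\
Drift bound&Three regions, with a constant obtained by compactness (App.~D.4)&$mV'\ge V$ and $(1-m^2)V''\le4$\\
Burn-in&Two classes of modes and two task regimes (App.~D.5)&$y^\beta\le1+y$\\
\bottomrule
\end{tabular}
\end{center}

\section{Concluding remarks}

The nonlinearity of SignSGD enters the proof only through the bounds $1-e^{-x}\le m(x)\le x$ for $x\ge0$. Two extensions would need further ideas.
\begin{itemize}[leftmargin=2em]
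\item \textbf{Exact mini-batch noise.} Both theorems use Gaussian noise with a fixed covariance. For true regression gradients, the noise in one mode depends on the errors in all the others.
\item \textbf{Sharp constants.} Our upper and lower bounds have different decay rates, so they determine the risk only up to a constant factor.
\end{itemize}

\appendix

\section{The FSL for the SDE (Proof of Theorem~\ref{thm:fsl})}\label{app:proof}

\subsection{Two elementary lemmas}

\begin{lemma}[Spectral sums]\label{lem:sum}
If $w_j\eqsim j^{-1-r}$ with $r>0$, and $\mu_j\eqsim j^{-q/2}$, then
$\sum_{j\ge1}w_je^{-\mu_jt}\eqsim(1+t)^{-2r/q}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Put $J=(1+t)^{2/q}$ and $y_j=\mu_j(1+t)\eqsim(J/j)^{q/2}$. Since $\mu_j$ is bounded, $e^{-\mu_jt}\eqsim e^{-y_j}$. For $j\ge J$ we have $e^{-y_j}\eqsim1$, so these terms sum to order $J^{-r}$. There are fewer than $J$ other terms. Each is $\lesssim J^{-1-r}$, because $e^{-y_j}\lesssim y_j^{-2(1+r)/q}\eqsim(j/J)^{1+r}$.
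\end{proof}

\begin{lemma}[The potential]\label{lem:V}
The function $V(x)=e^x+e^{-x}-2$ satisfies, for all real $x$,
\[
x^2\le V(x)\le x^2e^{|x|},\qquad m(x)V'(x)\ge V(x),\qquad\bigl(1-m(x)^2\bigr)V''(x)\le4 .
\]
\end{lemma}

\begin{proof}
By symmetry, take $x\ge0$. The Taylor series gives $V(x)\ge x^2$, and $V(x)=e^x(1-e^{-x})^2\le x^2e^x$.

The functions $e^{-\pi u^2/4}$ and $e^{-u}$ both have integral $1$ over $(0,\infty)$, and the first is larger exactly when $u<4/\pi$. So $m(x)-(1-e^{-x})$ increases from $0$ and then decreases to $0$. Hence $m(x)\ge1-e^{-x}$, which gives
\begin{align*}
m(x)V'(x)&\ge(1-e^{-x})(e^x-e^{-x})\ge(1-e^{-x})(e^x-1)=V(x),\\
\bigl(1-m(x)^2\bigr)V''(x)&\le2e^{-x}(e^x+e^{-x})\le4.\qedhere
\end{align*}
\end{proof}

\subsection{Two-sided bounds for one mode}

\begin{proposition}[Modal bounds]\label{prop:mode}
Suppose $\sqrt B\sup_z\eta(z)\le C_0$, and let $\kappa=2+C_0\sup_j\rho_j$. For every $j\ge1$ and $t\ge0$,
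\begin{align}
\EE[\delta_j(t)^2]&\le|\theta_j^*|^2e^{-\rho_j(t-\sqrt B|\theta_j^*|)}+2\int_0^te^{-\rho_j(t-\tau)}n_B(\tau)\,\dd\tau,\label{eq:upper}\\
\EE[\delta_j(t)^2]&\ge|\theta_j^*|^2e^{-\kappa\rho_jt}+\int_0^te^{-\kappa\rho_j(t-\tau)}n_B(\tau)\,\dd\tau.\label{eq:lower}
\end{align}
\end{proposition}

\begin{proof}
Write $\rho=\rho_j$, and let $X,M,v$ be as in~\eqref{eq:mode}. The LR cap gives $v\le C_0\rho^2$. For $f=V$ and for $f(x)=x^2$, It\^o's formula shows that $\EE[f(X_t)]$ is locally absolutely continuous, with
\[
\frac{\dd}{\dd t}\EE[f(X_t)]=\EE\Bigl[-\rho\,m(X_t)f'(X_t)+\tfrac12v(t)\bigl(1-m(X_t)^2\bigr)f''(X_t)\Bigr]
\]
for almost every $t$. To justify taking expectations, note that $|f|,|f'|,|f''|\le2e^{|x|}$ and $|X_t|\le|X_0|+\rho t+|M_t|$. The supermartingales $e^{\pm2M_t-2\langle M\rangle_t}$ give $\EE[e^{2|M_t|}]\le2e^{2C_0\rho^2t}$. So all terms are integrable and $\int f'(X)\,\dd M$ is a martingale.

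For $f=V$, apply Lemma~\ref{lem:V}. For $f(x)=x^2$, use $|m(x)|\le|x|$, which is clear from~\eqref{eq:m}, and $2\rho+v\le\kappa\rho$. We obtain
\[
\frac{\dd}{\dd t}\EE[V(X_t)]\le-\rho\,\EE[V(X_t)]+2v(t),\qquad
\frac{\dd}{\dd t}\EE[X_t^2]\ge-\kappa\rho\,\EE[X_t^2]+v(t).
\]
Integrate these linear inequalities. In the first, use $X_t^2\le V(X_t)$ and $V(X_0)\le X_0^2e^{|X_0|}$, where $|X_0|=\sqrt B\rho|\theta_j^*|$. Dividing by $B\rho^2$ gives~\eqref{eq:upper} and~\eqref{eq:lower}.
\end{proof}

\subsection{Completion of the proof}

We have $\rho_j|\theta_j^*|\eqsim j^{-(1+sq)/2}\eqsim\rho_j^{s+1/q}$. Since $\rho_j$ is bounded and $\beta\le s+1/q$, there is a constant $A$ with $\rho_j|\theta_j^*|\le A\rho_j^\beta$ for all $j$. Take $T=2A^{1/\beta}$, so that $t\ge TB^{1/(2\beta)}$ means $A\sqrt B\le(t/2)^\beta$. As $\beta\le1$, every mode then satisfies
\begin{equation}\label{eq:burn}
\sqrt B\rho_j|\theta_j^*|\le(\rho_jt/2)^\beta\le1+\rho_jt/2 .
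\end{equation}
Thus the first term in~\eqref{eq:upper} is at most $|\theta_j^*|^2e^{1-\rho_jt/2}$.

By Lemma~\ref{lem:sum} with $r=sq$ and with $r=q-1$, for each $\gamma\in\{\frac12,1,\kappa\}$ and all $u\ge0$,
\[
\sum_j\lambda_j|\theta_j^*|^2e^{-\gamma\rho_ju}\eqsim S(u),\qquad
\sum_j\lambda_je^{-\gamma\rho_ju}\eqsim K(u).
\]
Insert~\eqref{eq:upper} and~\eqref{eq:lower} into $\EE[\cE(\vtheta_t)]=\frac12\sum_j\lambda_j\EE[\delta_j(t)^2]$. All terms are nonnegative, so sums and integrals may be exchanged, and both directions of~\eqref{eq:fsl} follow.\qed

\begin{remark}[The constant $T$]\label{rem:T}
If $\beta<1$, every $T>0$ works, with implied constants depending on $T$. Indeed, \eqref{eq:burn} becomes $\sqrt B\rho_j|\theta_j^*|\le A(\rho_jt/T)^\beta\le C_T+\rho_jt/2$.

If $\beta=1$, the theorem is false for small $T$. The drift of $\delta_1$ has size at most $B^{-1/2}$, so at $t=\sqrt B|\theta_1^*|/2$ we have $|\EE[\delta_1(t)]|\ge|\theta_1^*|/2$. The risk is then at least $\lambda_1|\theta_1^*|^2/8$. The right side of~\eqref{eq:fsl} is at most $S(t)+C_0t/B$, which tends to $0$ as $B\to\infty$.
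\end{remark}

\section{The FSL in discrete time (Proof of Theorem~\ref{thm:discrete})}\label{app:discrete}

Fix $j$, and put $X_k=\sqrt B\rho_j(\theta_{k,j}-\theta_j^*)$ and $h_k=\sqrt B\rho_j\eta_k=\rho_j(t_{k+1}-t_k)\le C_0\rho_j$. Then $X_{k+1}=X_k-h_k\varepsilon_k$, where $\varepsilon_k\in\{-1,1\}$ has mean $m(X_k)$ given the history $\cF_k$.

\paragraph{Upper bound.}
The addition formula for $\cosh$ and the inequality $mV'\ge V$ give
\begin{align*}
\EE[V(X_{k+1})\mid\cF_k]&=\bigl(V(X_k)+2\bigr)\cosh h_k-m(X_k)V'(X_k)\sinh h_k-2\\
&\le e^{-h_k}V(X_k)+V(h_k).
\end{align*}
By Lemma~\ref{lem:V}, $V(h_k)\le h_k^2e^{h_k}\lesssim h_k^2$. Iterating, and bounding $V(X_0)$ by Lemma~\ref{lem:V} and~\eqref{eq:burn} at $t=t_k$, we get
\[
\EE[(\theta_{k,j}-\theta_j^*)^2]\lesssim|\theta_j^*|^2e^{-\rho_jt_k/2}+\sum_{i<k}e^{-\rho_j(t_k-t_{i+1})}\eta_i^2 .
\]

\paragraph{Lower bound.}
Choose a constant $j_0$ such that $C_0\rho_j\le1/4$ for all $j>j_0$. For these modes $1-2h_k\ge e^{-4h_k}$, so
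\[
\EE[X_{k+1}^2\mid\cF_k]=X_k^2-2h_kX_km(X_k)+h_k^2\ge e^{-4h_k}X_k^2+h_k^2 .
\]
Iterating gives
\[
\EE[(\theta_{k,j}-\theta_j^*)^2]\ge|\theta_j^*|^2e^{-4\rho_jt_k}+\sum_{i<k}e^{-4\rho_j(t_k-t_{i+1})}\eta_i^2,\qquad j>j_0 .
\]

\paragraph{Summation.}
Multiply by $\lambda_j/2$. Sum the upper bound over all $j$ and the lower bound over $j>j_0$. Lemma~\ref{lem:sum} applies in both cases, because shifting the index by the constant $j_0$ preserves the power laws. Therefore
\[
\EE[\cE(\btheta_k)]\eqsim S(t_k)+\sum_{i<k}K(t_k-t_{i+1})\,\eta_i^2 .
\]
Finally, $0\le t_{i+1}-t_i\le C_0$ implies $K(t_k-t_{i+1})\eqsim K(t_k-t_i)$.\qed

\end{document}
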